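# Training and Testing with Multiple Looks: A Uniform Central Limit Theorem for Split-Sample Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-sample estimators are often computed more than once: with a new seed, with more repetitions, or after more data arrive. Fava (2025) proved a central limit theorem for one such computation, requiring no rate of convergence of the trained model. I extend it to hold simultaneously over all computations, still without a rate or stability condition. With $\Lambda$ looks at samples of size between $n$ and $2n$, $M$ repetitions per look, and $p>2$ moments, three conditions suffice: a bounded effective number of training sizes, $\log\Lambda=O(M)$, and $\Lambda n^{1-p/2}M^{1-p}\to0$. Each is also necessary within a family that includes ordinary cross-fitting. A single look satisfies all three. Ordinary cross-fitting recomputed after every observation violates the first, and its confidence interval can lose all coverage, whatever $M$ is. With four moments, slight random trimming of the training samples and order $\log n$ repetitions restore normality. I obtain valid inference at data-dependent seeds and sample sizes, asymptotically exact confidence sequences, and a law of the iterated logarithm for almost surely convergent learners.

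## 1 Introduction

An analyst who evaluates a model by cross-fitting seldom runs the code only once, and the run that is reported may depend on what earlier runs showed.

Fava (2025, Theorem 3.1) showed that split-sample Z-estimators are asymptotically normal around the performance of the trained models. The training algorithm may be arbitrarily complex, provided that its output converges to some limit. That theorem concerns one run, with the sample size and the number of repetitions fixed in advance. This paper lets the analyst do the following after seeing the results:

1. redraw the splits,
2. add repetitions, and
3. add observations and retrain all the models.

I call each run that the analyst could report a *look*.

As a running example, let $f_\eta(w)$ be the loss of model $\eta$ at observation $w$. Let $\hat\theta$ be the cross-fitted average loss, $\theta$ the average out-of-sample loss of the trained models, and $\eta^*$ their limit. Then
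$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\big(f_{\eta^*}(W_i)-Pf_{\eta^*}\big)+R .$$
The first term does not depend on the splits and changes slowly with $n$. If the losses are within $\epsilon$ of their limit, the remainder $R$ is of order at most $\epsilon$. However, retraining can draw $R$ afresh at each look. I show that the worst-case order of the largest remainder is exactly
$$\epsilon\sqrt{1+\log L+\frac{\log\Lambda}{M}},$$
where $\Lambda$ counts looks, $M$ counts repetitions per look, and $L$ is the effective number of training sizes. Since $\epsilon$ may vanish arbitrarily slowly, this can diverge. Recomputing ordinary cross-fitting after each of $\sqrt n$ additional observations can produce an arbitrarily large t-statistic when the estimand is zero.

The paper has three contributions. The first is a version of Fava's theorem that holds uniformly over looks and numbers of repetitions, including over an infinite horizon. The second is a converse, which shows that its three conditions on the splitting scheme are sharp. The number of repetitions has no effect on the limit law of one cross-fitted estimate, but it determines how many looks the analyst can afford. The third is inference that remains valid after selection and under continuous monitoring.

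Section 1.1 discusses earlier results and Section 2 fixes notation. Section 3 contains the main theorem and its converse, Section 4 turns to inference, and Section 5 concludes. Appendix A contains the technical conditions and the proofs.

### 1.1 Related Work

The closest result is Theorem 3.1 of Fava (2025), whose estimators, estimands and convergence assumption I use. Bayle et al. (2020), Austern and Zhou (2025) and Lei (2025) obtain central limit theorems (CLTs) for cross-validation from algorithmic stability. Fava (2026) and O'Connell and Speiser (2026) allow dependence across folds to enter the limiting variance, a regime that I do not cover. These CLTs concern a sample size chosen in advance. Stability alone does not make them uniform over looks: the learner in my first counterexample is unaffected by replacing training observations.

A second literature develops asymptotic time-uniform inference. Waudby-Smith et al. (2024) treat sequentially cross-fitted treatment effect estimators whose nuisance estimates converge almost surely. Dalal et al. (2024) treat double machine learning under time-uniform rate conditions. Both target a fixed parameter. My confidence sequences cover the changing performance of the trained models, need no orthogonality, and require only convergence in probability. One can also score each observation with a model trained on its predecessors (Luedtke and van der Laan, 2016; Bibaut et al., 2022), which changes the estimator and the models being evaluated. Ritzwoller and Romano (2023) choose the number of repetitions sequentially to control variability given the data. My results allow such a choice when conducting inference about the population.

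Several ingredients of the proofs are known. The reverse martingale property of U-statistics is classical (Berk, 1966), and Manole and Ramdas (2023) use exchangeability and convexity to obtain time-uniform bounds. The truncation argument follows Fuk and Nagaev (1971). The gap between $\sqrt{\log n}$ for independently redrawn sums and $\sqrt{\log\log n}$ for partial sums appears in Hu and Weber (1992). To my knowledge, the uniform CLT and the characterization of valid splitting schemes are new.

## 2 Setup

Let $D=(W_1,W_2,\dots)$ be iid with law $P\in\mathcal P$, and let $D_t=(W_1,\dots,W_t)$. An algorithm $\mathcal A$ maps any finite sample to a model $\eta\in H$. Write $Ph=\int h\,dP$, and let $\mathbb P_s$ be the empirical measure of $(W_i)_{i\in s}$. The number of folds $K\ge1$ is fixed.

A look $a$ consists of a nonrandom sample size $n_a$ and an iid sequence of repetitions, of which the analyst uses the first $M$. One repetition is generated as follows.

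- If $K=1$, draw one holdout uniformly among the subsets of $\{1,\dots,n_a\}$ of a given size. If $K\ge2$, draw a uniform partition into $K$ holdouts whose given sizes differ by at most one.
- For the $k$th holdout $s$, independently draw a training size $t$ from a distribution $\nu_{a,k}$. Sample $t$ of the first $n_a$ observations outside $s$, uniformly without replacement, and apply $\mathcal A$ to obtain $\hat\eta_s$.

In the *ordinary* scheme, $t=n_a-|s|$. All holdout and training sizes are at least $c_0n_a$ for a constant $c_0>0$. The splits are independent of $D$, and their dependence across looks is unrestricted. The collection of possible looks is fixed, but the analyst may decide adaptively which ones to compute.

Throughout, $T$ ranges over powers of two. The *block* $\mathcal I_T=\{a:T\le n_a<2T\}$ is finite, and empty blocks are ignored. Define
$$\Lambda_T=|\mathcal I_T|,\qquad L_T=\sum_t\ \max_{a\in\mathcal I_T,\,k\le K}\nu_{a,k}(t).$$
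When training sizes are nonrandom, $L_T$ is the number of distinct training sizes in the block. Each block has a minimum number of repetitions $M_T\ge1$, and any $M\ge M_T$ is *admissible*.

**Example 1 (Reruns).** The analyst runs the ordinary scheme with $\Lambda_T$ seeds on one dataset. Then $L_T\le2$.

**Example 2 (Monitoring).** There is one look at every sample size, so $\Lambda_T=T$. Ordinary cross-fitting has $L_T$ of order $T$. *Trimming with width $w_T$* discards from each training sample a number of observations that is uniform on $\{0,\dots,w_T-1\}$. It gives $L_T\le2T/w_T$, which is bounded if $w_T$ is any fixed fraction of $T$. Rounding training sizes down to two significant digits also keeps $L_T$ bounded. Neither device changes the holdouts.

Let $\psi_{\theta,\eta}$ be an $\mathbb R^d$-valued moment function, with $\theta$ in a compact set $\Theta\subset\mathbb R^d$, and put $\Psi_\eta(\theta)=P\psi_{\theta,\eta}$. For a group $g$ of splits from a look of size $n$, define
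$$\Psi_g(\theta)=\frac1{|g|}\sum_{s\in g}P\psi_{\theta,\hat\eta_s},\qquad \hat\Psi_g(\theta)=\frac1{|g|}\sum_{s\in g}\mathbb P_s\psi_{\theta,\hat\eta_s}.$$
Let $\theta_g$ be a zero of $\Psi_g$, assumed to exist. Let $\hat\theta_g$ minimize $|\hat\Psi_g|$ over $\Theta$ up to $\zeta_n/\sqrt n$, where $\zeta_n\to0$ is nonrandom.

The three estimators $\hat\theta^{(j)}_{a,M}$ of Fava (2025) average $\hat\theta_g$ over groups. The groups are the single splits for $j=1$, the set of all $MK$ splits for $j=2$, and the repetitions for $j=3$. The estimands $\theta^{(j)}_{a,M}$ are the corresponding averages of $\theta_g$. I omit $j$ when it is fixed.

## 3 Uniform CLT for Split-Sample Z-Estimators

### 3.1 Main Result

For a model $\eta^*=\eta_P^*\in H$, let
$$\Delta(\eta)=\sup_{\theta\in\Theta}\|\psi_{\theta,\eta}-\psi_{\theta,\eta^*}\|_{L_2(P)}.$$

**Assumption 3.1.**

(i) For some $p>2$, $\sup_\theta|\psi_{\theta,\eta}|\le F_\eta$ with $\sup_{P,\eta}PF_\eta^p<\infty$.

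(ii) $\sup_P\mathbb E_P\Delta(\mathcal A(D_t))\to0$ as $t\to\infty$.

The remaining regularity conditions are collected in Assumption A.1. They are a Donsker property in $\theta$ alone, identification of the zero $\theta^*$ of $\Psi_{\eta^*}$, and differentiability with an invertible Jacobian $\dot\Psi_*$ at $(\theta^*,\eta^*)$. Given these and (i), a finite net of $\Theta$ shows that (ii) is equivalent to the convergence in probability assumed by Fava (2025). My regularity conditions are slightly stronger than those stated there: $\Theta$ is compact, the moment bound is on the envelope, and differentiability is uniform in $\eta$.

The next assumption concerns only the splitting scheme.

**Assumption 3.2.** As $T\to\infty$,

(i) $L_T=O(1)$;

(ii) $\log\Lambda_T=O(M_T)$;

(iii) $\rho_T:=\Lambda_TT^{1-p/2}M_T^{1-p}\to0$.

Some statements also need identification for models far from the limit.

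**Assumption 3.3.** For some $c>0$, $|\Psi_g(\theta)|\ge c|\theta-\theta_g|$ for every $P$, every $\theta\in\Theta$ and every possible group $g$.

This holds for sample averages, where $\psi_{\theta,\eta}=f_\eta-\theta$, and for least squares with uniformly positive definite Gram matrices.

Put $\psi^*=\psi_{\theta^*,\eta^*}$, $\varphi=-\dot\Psi_*^{-1}\psi^*$ and $V_P=P\varphi\varphi^\top$. Define the remainder and its largest value in a block by
$$R_{a,M}=\sqrt{n_a}\Big(\hat\theta_{a,M}-\theta_{a,M}-\frac1{MK}\sum_s\mathbb P_s\varphi\Big),\qquad R_T^*=\max_{a\in\mathcal I_T}\sup_{M\ge M_T}|R_{a,M}|.$$

**Theorem 3.1 (Uniform CLT for split-sample Z-estimators).** *Let Assumptions 3.1, 3.2 and A.1 hold. If $j\in\{1,3\}$, let Assumption 3.3 hold as well.*

*(i) $R_T^*\to0$ in probability, uniformly in $P\in\mathcal P$.*

*(ii) Suppose that Assumption 3.3 holds and $\sum_T\rho_T<\infty$. For any weights $\omega_k\ge1$ with $\omega_k/\sqrt{\log k}\to\infty$,*
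$$\sup_{k\ge0}\frac{R^*_{2^kT}}{\omega_k}\to0$$
*in probability as $T\to\infty$, uniformly in $P\in\mathcal P$.*

*(iii) Fix $P$. If $\Delta(\mathcal A(D_t))\to0$ almost surely, $\sum_T\rho_T<\infty$ and $\log\log T=O(M_T)$, then $R^*_T=o(\sqrt{\log\log T})$ almost surely.*

*If $K\ge2$, all three statements hold with $(MK)^{-1}\sum_s\mathbb P_s\varphi$ replaced by $n_a^{-1}\sum_{i\le n_a}\varphi(W_i)$. If $F_\eta$ does not depend on $\eta$, the conditions on $\rho_T$ can be dropped.*

With one look per block, Assumption 3.2 holds for the ordinary scheme and any number of repetitions. Every diverging sequence of sample sizes has a subsequence of this form. Part (i) therefore contains the linear expansion from which Fava's CLT follows.

Part (ii) extends the approximation to all future sample sizes. This is possible even though a learner that converges in probability may be far from its limit infinitely often. For $K\ge2$ and a look at every $n$, part (iii) and the Hartman–Wintner theorem give, for each $v\in\mathbb R^d$,
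$$\limsup_{n\to\infty}\frac{\sqrt n\,v^\top(\hat\theta_n-\theta_n)}{\sqrt{2\log\log n}}=\sqrt{v^\top V_Pv}\quad\text{almost surely}.$$

The main difficulty is that a union bound over looks would require a convergence rate. The proof separates the two sources of randomness. For a fixed training size, the average of a statistic over all splits is a reverse martingale in the sample size, whatever the algorithm. Doob's inequality therefore controls conditional exponential moments at all looks at once, at the cost of a factor $L_T$. A union bound is needed only for the Monte Carlo error given the data, where its logarithmic cost is divided by $M$.

**Remark 3.1.** Theorem 3.1 of Fava (2025) is stated without Assumption 3.3, but some such condition is needed for $j=1$ when $M$ grows, even with one look. Let $Y$ be a fair sign, $X$ an independent uniform variable on $[0,1]$, $\Theta=[-1,1]$ and $\psi_{\theta,\eta}=y-\eta\theta$. On $t$ observations, let $\mathcal A$ return $t^{-1/4}$ if the fractional part of $\sum X_i$ is below $t^{-1/8}$, and return $1$ otherwise. The model and its Jacobian converge in probability, and every estimand is zero.

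Use ordinary cross-fitting with $K$ dividing $n$ and $M=n$. By Hoeffding's inequality, with probability tending to one every split estimate equals $\mathbb P_sy/\hat\eta_s$. Models from distinct training sets are pairwise independent, and they are independent of the outcomes. Chebyshev's inequality then gives
$$\hat\theta^{(1)}=(1+t^{1/8}-t^{-1/8})\bar Y+o_P(n^{-1/2}),$$
so $\sqrt n\,\hat\theta^{(1)}$ is not tight.

### 3.2 Comparison of Splitting Schemes

The converse concerns the following family, in which $w_T=1$ is ordinary cross-fitting.

**Assumption 3.4.** $K\ge2$, splits are independent across looks, $\Lambda_TM_T$ is bounded by a power of $T$, and training samples are trimmed with a width $1\le w_T\le T/4$.

First consider sample averages with $M=M_T$, for which the remainder is
$$R_a=\frac{\sqrt{n_a}}{M_TK}\sum_s(\mathbb P_s-P)(f_{\hat\eta_s}-f_{\eta^*}).\tag{3.1}$$
Let $\Gamma_T=1+\log L_T+(\log\Lambda_T)/M_T$.

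**Proposition 3.1 (Cost of multiple looks).** *Under Assumption 3.4, there are constants $c,C>0$ such that, for all large $T$ and all $\epsilon>0$,*
$$c\,\epsilon\sqrt{\Gamma_T}\le\sup\ \mathbb E\max_{a\in\mathcal I_T}|R_a|\le C\epsilon\sqrt{\Gamma_T}.$$
*The supremum is over all $(P,\mathcal A,f)$ with $\sup_{\eta,w}|f_\eta(w)-f_{\eta^*}(w)|\le\epsilon$.*

**Theorem 3.2 (Sharpness).** *Fix $p>2$ and $j=2$, and let Assumption 3.4 hold. Then $R^*_T\to0$ in probability for every problem satisfying Assumptions 3.1, 3.3 and A.1 if and only if Assumption 3.2 holds.*

*If Assumption 3.2(i) or (ii) fails, there is such a problem, with bounded and uniformly convergent scores, in which $\max_{a\in\mathcal I_T}\sqrt{n_a}\,|\hat\theta_{a,M_T}-\theta_{a,M_T}|\to\infty$ in probability along a subsequence.*

Table 1 spells out the conditions. The failure described in the introduction is the case $w_T=1$ with looks at all $n\in[T,T+\sqrt T]$. Its proof applies to any number of repetitions and any dependence across looks.

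**Table 1: Exact requirements under Assumption 3.4**

| Looks in a block | Trimming | Repetitions |
|---|---|---|
| One | None needed | Any |
| $\Lambda$ seeds at one $n$ | None needed | $M\gtrsim\log\Lambda$ and $M^{p-1}\gg\Lambda n^{1-p/2}$ |
| Every $n$, with $p\ge4$ | $w\asymp n$ | $M\gtrsim\log n$ |
| Every $n$, with $2<p<4$ | $w\asymp n$ | $M\gg n^{(4-p)/(2p-2)}$ |

## 4 Inference on Split-Sample Estimands

In this section $K\ge2$. Probabilities are computed under any sequence $P_N\in\mathcal P$ with $V_{P_N}\to V$ as $N\to\infty$.

### 4.1 Inference at a Selected Look

**Theorem 4.1.** *Let the conditions of Theorem 3.1(i) hold.*

*(i) Let a look $\hat a$ and an admissible $\hat M$ be chosen by any measurable rule from the data and the splits. If $n_{\hat a}/N\to1$ in probability, then*
$$\sqrt{n_{\hat a}}\,(\hat\theta_{\hat a,\hat M}-\theta_{\hat a,\hat M})\rightsquigarrow\mathcal N(0,V).$$

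*(ii) Suppose that there is a look at every $n$, and choose one such look and an admissible $M$ for each $n$ by any measurable rule. Then*
$$\frac{\lfloor Nu\rfloor}{\sqrt N}\big(\hat\theta_{\lfloor Nu\rfloor}-\theta_{\lfloor Nu\rfloor}\big)\rightsquigarrow V^{1/2}\mathbb B(u)$$
*in the uniform norm on compact subsets of $(0,\infty)$, where $\mathbb B$ is standard Brownian motion.*

By (i), the usual normal interval remains asymptotically exact even if the analyst reports the most favorable seed. For bounded scores and a fixed dataset, ordinary cross-fitting tolerates $e^{O(M)}$ seeds.

### 4.2 Inference at All Looks

Fix $v$ with $\sigma^2=v^\top Vv>0$, and let $\hat\sigma_N\to\sigma$ in probability. For sample averages, the standard deviation of the scores in one holdout of an initial look is such an estimator. Let $q_\alpha$ be the $1-\alpha$ quantile of $\chi^2_3$. Using the boundary of Robbins and Siegmund (1970), define
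$$\widehat{\rm CI}_{a,M}=v^\top\hat\theta_{a,M}\pm\hat\sigma_N\sqrt{\frac{q_\alpha+\log(n_a/N)}{n_a}}.$$

**Theorem 4.2 (Confidence sequences).** *Under the conditions of Theorem 3.1(ii),*
$$\liminf_{N\to\infty}P_N\Big(v^\top\theta_{a,M}\in\widehat{\rm CI}_{a,M}\text{ for all }a\text{ with }n_a\ge N\text{ and all admissible }M\Big)\ge1-\alpha.$$
*If there is a look at every $n$, the probability converges to $1-\alpha$.*

An analyst can thus retrain after every observation, stop by any rule, and report an interval for the models then in hand.

## 5 Conclusion

The rate-free CLT for split-sample estimators can be made uniform over reruns, numbers of repetitions and sample sizes. The conditions concern the splitting scheme, which the analyst controls, and they are sharp for ordinary and trimmed cross-fitting. They are worst-case conditions, so a particular algorithm may need less. The results keep $K$ fixed and require the learner to converge. Uniformity over looks in the nonregular setting of Fava (2026) is not addressed here.

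## Appendix A: Proofs and Extra Definitions

All maps are assumed measurable, and all function classes pointwise measurable. Write $\mathbb G_b=\sqrt b(\mathbb P_{\{1,\dots,b\}}-P)$. Constants $c,C>0$ may change from line to line. They depend only on the constants in the assumptions in force, and never on $P$ or $T$.

**Assumption A.1.**

(i) The quantity
$$\limsup_{b\to\infty}\sup_{P,\eta}\Big\{\mathbb E\sup_{|\theta-\theta'|\le\delta}|\mathbb G_b(\psi_{\theta,\eta}-\psi_{\theta',\eta})|+\sup_{|\theta-\theta'|\le\delta}\|\psi_{\theta,\eta}-\psi_{\theta',\eta}\|_{L_2(P)}\Big\},$$
denoted $\mu_1(\delta)$, tends to zero as $\delta\downarrow0$.

(ii) $\Psi_{\eta^*}(\theta^*)=0$, and $\inf_P\inf_{|\theta-\theta^*|>\delta}|\Psi_{\eta^*}(\theta)|>0$ for every $\delta>0$.

(iii) For some $c_1>0$ and all $P$, the ball of radius $c_1$ around $\theta^*$ lies in $\Theta$. On this ball each $\Psi_\eta$ is differentiable, and the derivatives have a modulus of continuity $\mu_2$ common to all $P$ and $\eta$. Moreover, $\sup_P\|\dot\Psi_*^{-1}\|<\infty$.

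### A.1 Two Maximal Inequalities

Fix a block and let $b=\lceil c_0T\rceil$. Let $G(\eta,Q)\ge0$ be convex in the finitely supported probability measure $Q$. Define
$$g_t=G\big(\mathcal A(D_t),\mathbb P_{\{t+1,\dots,t+b\}}\big),\qquad \mathsf m(G)=\max_{c_0T\le t\le2T}\mathbb Eg_t.$$
Let $G_{a,m,k}=G(\hat\eta_s,\mathbb P_s)$, where $s$ is the $k$th holdout in repetition $m$ of look $a$. An overline denotes the average over the $MK$ splits in the first $M$ repetitions of a look. "Throughout the block" means for all $a\in\mathcal I_T$ and all $M\ge M_T$.

**Lemma A.1.** *For every algorithm and all $z,x>0$:*

*(a) $P\big(\max_{a,k}\mathbb E[G_{a,1,k}\mid D]\ge z\big)\le L_T\mathsf m(G)/z$.*

*(b) With probability at least $1-2e^{-x}$, throughout the block,*
$$\overline G\le\log\big(L_T\mathsf m(e^G)\big)+x+\frac{\log\Lambda_T+x}{M_T}.$$

*Proof.* Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of $W_1,\dots,W_n$. These $\sigma$-fields decrease in $n$. For $n\ge t+b$, $\mathbb E[g_t\mid\mathcal E_n]$ is the average of $g_t$ over those permutations.

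Each $\mathbb P_s$ is the average of $\mathbb P_{s'}$ over the subsets $s'\subset s$ of size $b$. Given $t$, the ordered training set and a uniformly chosen $s'$ are uniform over disjoint pairs of their sizes. By convexity,
$$\mathbb E[G_{a,1,k}\mid D]\le\sum_t\nu_{a,k}(t)\,\mathbb E[g_t\mid\mathcal E_{n_a}].\tag{A.1}$$
The right side is at most $\mathbb E[g\mid\mathcal E_{n_a}]$, where $g=\sum_tg_t\max_{a,k}\nu_{a,k}(t)$. Since $\mathbb Eg\le L_T\mathsf m(G)$, Doob's inequality for this reverse martingale proves (a).

For (b), fix $a$ and put $X_m=K^{-1}\sum_kG_{a,m,k}$. Given $D$, these variables are iid. Hence $\exp\sum_{m\le M}(X_m-\log\mathbb E[e^{X_1}\mid D])$ is a nonnegative martingale with mean one. By Ville's inequality, it ever exceeds $\Lambda_Te^x$ with probability at most $e^{-x}/\Lambda_T$. A union bound shows that, with probability at least $1-e^{-x}$,
$$\overline G\le\log\mathbb E[e^{X_1}\mid D]+\frac{\log\Lambda_T+x}{M_T}\quad\text{throughout the block}.\tag{A.2}$$
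Now use $e^{X_1}\le K^{-1}\sum_ke^{G_{a,1,k}}$, and apply (a) to the convex function $e^G$ with $z=L_T\mathsf m(e^G)e^x$. ∎

Put $\beta=(p-2)/4$ and $\tilde\rho_T=\rho_T+T^{-\beta}$. If $F_\eta$ does not depend on $\eta$, put $\tilde\rho_T=T^{-\beta}$ instead.

**Lemma A.2.** *Let Assumptions 3.1(i), 3.2(i) and 3.2(ii) hold. Let $\mathcal H_\eta$ be classes of $\mathbb R^d$-valued functions with envelopes $\bar F_\eta=F_\eta+F_{\eta^*}$. Suppose that for some $\varsigma>0$ and $b_1$, and for all $P$, $\eta$ and $b\ge b_1$,*
$$\sup_{h\in\mathcal H_\eta}\|h\|_{L_2(P)}\le\varsigma,\qquad\mathbb E\sup_{h\in\mathcal H_\eta}|\mathbb G_bh|\le\varsigma.$$
*Put $Z_s=\sqrt{n_a}\sup_{h\in\mathcal H_{\hat\eta_s}}|(\mathbb P_s-P)h|$, and fix $B\ge1$. For $T\ge T_0$ and $1\le x\le\log T$, with probability at least $1-2e^{-x}-C'\tilde\rho_T$,*
$$\overline{(Z-C\varsigma B\sqrt x)_+}\le C\varsigma\sqrt x/B\quad\text{throughout the block}.$$
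*Here $T_0$ and $C'$ may depend on $(\varsigma,B,b_1)$, but $C$ does not.*

*Proof.* Let $\tau=\sqrt T/\log^2T$, and define two functions that are convex in $Q$:
$$Z'(\eta,Q)=\sqrt{2T}\sup_{h\in\mathcal H_\eta}\big|(Q-P)h1\{\bar F_\eta\le\tau\}\big|,\qquad U(\eta,Q)=\sqrt{2T}\,Q\big[\bar F_\eta1\{\bar F_\eta>\tau\}\big].$$
Then $Z_s\le Z_s'+U_s+u_T$, where
$$u_T:=\sup_{P,\eta}U(\eta,P)\le CT^{-2\beta}(\log T)^{2(p-1)}.$$

**Step one: the bounded part.** I use Talagrand's inequality (Massart, 2000). If a class is bounded by $\tau$ and has variances at most $\varsigma^2$, then $S=\sup_h|\mathbb G_bh|$ satisfies
$$P\big(S>2\mathbb ES+C\varsigma\sqrt u+C\tau u/\sqrt b\big)\le e^{-u},\qquad u>0.$$
The vector case follows by taking inner products with unit vectors.

For a fixed $\eta$ and $b$ fresh observations, $\mathbb EZ'\le C\varsigma+2u_T\le C\varsigma$ for large $T$. Thus $Z'$ is stochastically dominated by $C(\varsigma+\varsigma\sqrt E+E/\log^2T)$, where $E$ is standard exponential.

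Take $\lambda=B\sqrt x$, which lies in $[1,\log T]$ for large $T$. Since $C\lambda\sqrt E\le C^2\lambda^2+E/4$, the variable $\lambda Z'/\varsigma$ is stochastically dominated by $C_2\lambda^2+E/2$ for a constant $C_2$ and large $T$. The convex function $G=(\lambda Z'/\varsigma-C_2\lambda^2)_+$ therefore has $\mathsf m(e^G)\le2$.

Lemma A.1(b) and Assumptions 3.2(i)–(ii) give $\overline G\le Cx$ throughout the block, with probability at least $1-2e^{-x}$. Equivalently,
$$\overline{(Z'-C_2\varsigma B\sqrt x)_+}\le C\varsigma\sqrt x/B.$$

**Step two: the unbounded part.** Put $\delta=\varsigma/B$. Since $u_T\le\delta$ eventually, it remains to show that $\overline U\le2\delta$ throughout the block, except with probability $C'\tilde\rho_T$.

If the envelope does not depend on $\eta$, every $U_s$ is at most $CT^{-1/2}\sum_{i<2T}\bar F(W_i)1\{\bar F(W_i)>\tau\}$. This has mean at most $Cu_T$, so Markov's inequality suffices.

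In general, Rosenthal's inequality for nonnegative variables gives
$$\mathsf m(U^p)\le C(T^{1-p/2}+u_T^p)\le CT^{-2\beta}.$$
Let $X_m$ be the average of $U$ over repetition $m$ of a look. By (A.1), $\mathbb EX_1^p\le CT^{-2\beta}$. By Lemma A.1(a), outside an event of probability $CT^{-\beta}$, every look satisfies $\mathbb E[X_1^p\mid D]\le T^{-\beta}$. It then also satisfies
$$\mathbb E[X_1^2\mid D]\le v:=T^{-2\beta/p}.\tag{A.3}$$

Split $X_m$ at the level $y=\delta M_T/(2p)$. Given $D$, the running averages of $X_m1\{X_m>y\}$ form a reverse martingale. The unconditional probability that they ever reach $\delta$ is thus at most
$$\frac{\mathbb EX_1^p}{\delta y^{p-1}}\le C'T^{-2\beta}M_T^{1-p}.$$

For $X_m'=X_m1\{X_m\le y\}$, work on the event (A.3). Define $u$ by $e^u=\delta y/(2v)$. For large $T$, $u\ge1$ and $\sqrt v\le\delta/2$. Since $e^{uz}\le1+uz+e^uz^2$ for $z\in[0,1]$,
$$\log\mathbb E[e^{uX_1'/y}\mid D]\le\frac{u\sqrt v}y+\frac{e^uv}{y^2}\le\frac{(u+1)\delta}{2y}.$$
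By Ville's inequality, the conditional probability that $M^{-1}\sum_{m\le M}X_m'\ge\delta$ for some $M\ge M_T$ is at most
$$\exp\Big(-\frac{M_T(u-1)\delta}{2y}\Big)=\Big(\frac{2ev}{\delta y}\Big)^p\le C'T^{-2\beta}M_T^{-p}.$$
Summing the two bounds over the $\Lambda_T$ looks gives $C'\rho_T$. ∎

### A.2 Proofs for Section 3.1

**Lemma A.3.** *Let the conditions of Theorem 3.1 hold, and fix $\varepsilon>0$. There are $\gamma>0$, $T_0$ and $C'$ with the following property. For all $P$, $T\ge T_0$ and $1\le x\le\log T$, with probability at least $1-4e^{-x}-C'\tilde\rho_T$, throughout the block:*

*(a) if $\overline\Delta\le\gamma$, then $|R_{a,M}|\le\varepsilon\sqrt x$;*

*(b) under Assumption 3.3, $|R_{a,M}|\le C'\sqrt x$.*

*Proof.* **Step one: constants and empirical processes.** Let $B\ge2$ be large enough that $\kappa=B^{-2}$ satisfies $\kappa\|\dot\Psi_*^{-1}\|\le1/2$ for all $P$. Choose $\delta\in(0,c_1/2)$ with
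$$\mu_1(\delta)+2\delta\le1/B,\qquad3\mu_2(\delta)\le\kappa/2.$$
Next choose $\gamma_0\in(0,\kappa\delta/4]$ so that, for all $P$, $\gamma_0\|\dot\Psi_*^{-1}\|\le\delta/2$ and
$$|\Psi_{\eta^*}(\theta)|\le3\gamma_0\ \Longrightarrow\ |\theta-\theta^*|\le\delta/2.$$

Write $n=n_a$ and $\Delta_s=\Delta(\hat\eta_s)$. Let $Z_s$ and $Z_s^\delta$ be the suprema defined in Lemma A.2 for the respective classes
$$\{\psi_{\theta,\eta}:\theta\in\Theta\}\cup\{\psi^*\}\qquad\text{and}\qquad\{\psi_{\theta,\eta}-\psi^*:|\theta-\theta^*|\le\delta\}.$$
Note that $Z_s^\delta\le2Z_s$.

By Assumption A.1(i) and a finite net of $\Theta$, the first class satisfies the hypotheses of Lemma A.2 with $\varsigma=C$. The second satisfies them with $\varsigma=1/B$, once it is replaced by $\{0\}$ whenever $\Delta(\eta)>\delta$. Apply the lemma to the first class with parameter $B$, and to the second with parameter $1$. With the stated probability, throughout the block,
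$$\overline{(Z-CB\sqrt x)_+}\le C\sqrt x/B,\qquad\overline Z\le CB\sqrt x,\qquad\overline{Z^\delta1\{\Delta\le\delta\}}\le C\sqrt x/B.\tag{A.4}$$

**Step two: one group.** Let $\Delta_g$, $Z_g$, $Z_g^\delta$ and $\xi_g$ be the averages over $s\in g$ of $\Delta_s$, $Z_s$, $Z_s^\delta$ and $\sqrt n\,\mathbb P_s\psi^*$. Then $|\xi_g|\le Z_g$, and $R_{a,M}$ is the average over groups of
$$r_g=\sqrt n(\hat\theta_g-\theta_g)+\dot\Psi_*^{-1}\xi_g.$$
Comparing the objective at $\hat\theta_g$ and at $\theta_g$ gives $\sqrt n|\Psi_g(\hat\theta_g)|\le2Z_g+\zeta_n$. Under Assumption 3.3, it follows that
$$|r_g|\le C(Z_g+\zeta_n).\tag{A.5}$$
Together with (A.4), this proves (b).

Call $g$ *good* if $\Delta_g\le\gamma_0$ and $Z_g+\zeta_n\le\gamma_0\sqrt n$. For a good group, $\sup_\theta|\Psi_g-\Psi_{\eta^*}|\le\gamma_0$, so $|\Psi_{\eta^*}|\le3\gamma_0$ at both $\theta_g$ and $\hat\theta_g$. These two points and $\check\theta_g=\theta_g-\dot\Psi_*^{-1}\xi_g/\sqrt n$ therefore lie within $\delta$ of $\theta^*$.

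On that ball, a difference quotient of $\Psi_g-\Psi_{\eta^*}$ with step $\delta$ gives
$$\|\dot\Psi_g(\theta)-\dot\Psi_*\|\le2\gamma_0/\delta+3\mu_2(\delta)\le\kappa.$$
Hence, for $|\theta-\theta^*|\le\delta$,
$$\big|\sqrt n\,\hat\Psi_g(\theta)-\xi_g-\dot\Psi_*\sqrt n(\theta-\theta_g)\big|\le\kappa\sqrt n|\theta-\theta_g|+Z_g^\delta.$$
At $\check\theta_g$, this shows that $\sqrt n\inf_\theta|\hat\Psi_g|\le C\kappa Z_g+Z_g^\delta$. At $\hat\theta_g$, it then gives
$$|\dot\Psi_*r_g|\le\kappa|r_g|+C\kappa Z_g+2Z_g^\delta+\zeta_n.$$
By the choice of $\kappa$, every good group satisfies
$$|r_g|\le C(\kappa Z_g+Z_g^\delta+\zeta_n).\tag{A.6}$$

**Step three: averaging.** Set $\gamma=\gamma_0/(3B^2)$ and suppose that $\overline\Delta\le\gamma$. Call a split *exceptional* if $\Delta_s>\delta$ or its group is not good. By Markov's inequality, the fraction of exceptional splits is at most
$$\frac{2\overline\Delta}{\gamma_0}+\frac{\overline Z+\zeta_n}{\gamma_0\sqrt n}\le B^{-2}$$
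for large $T$, because $\overline Z\le CB\sqrt{\log T}$. For $j=2$, this forces the only group to be good, so (A.5) is not needed.

By (A.4), the exceptional splits contribute at most $B^{-2}\cdot CB\sqrt x+C\sqrt x/B$ to $\overline Z$. Use (A.6) for good groups, (A.5) for the others, and $Z^\delta_s\le2Z_s$ for exceptional splits. This yields $|R_{a,M}|\le C(\sqrt x/B+\zeta_n)$, with $C$ independent of $B$. Taking $B$ and then $T_0$ large proves (a). ∎

**Proof of Theorem 3.1.** For (i), fix $x\ge1$ and $\varepsilon>0$, and take $\gamma$ from Lemma A.3. The function $\Delta$ is uniformly bounded. Assumption 3.1(ii) thus gives $\sup_P\mathsf m(e^{\lambda\Delta})\to1$ for each fixed $\lambda>0$.

For large $T$, Lemma A.1(b) with $G=\lambda\Delta$ shows that $\overline\Delta\le Cx/\lambda$ throughout the block, with probability at least $1-2e^{-x}$. Choose $\lambda$ with $Cx/\lambda\le\gamma$. Lemma A.3(a) gives
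$$\limsup_T\sup_PP(R_T^*>\varepsilon\sqrt x)\le6e^{-x}.$$
Since $x$ and $\varepsilon$ are arbitrary, (i) follows.

For (ii), fix $x\ge1$. Apply Lemma A.3(b), with $\varepsilon=1$, to the block $2^kT$ with $x_k=x+2\log(k+1)$. For large $T$, $x_k\le\log(2^kT)$ for every $k$. The failure probabilities sum to at most $Ce^{-x}+o(1)$. Outside the failure events, $R^*_{2^kT}/\omega_k\le C'\sqrt{x_k}/\omega_k$, which tends to zero as $k\to\infty$. Part (i) handles the finitely many remaining $k$. Now let $x\to\infty$.

For (iii), take $x_T=2\log\log_2T$, so that $\sum_Te^{-x_T}<\infty$. By Lemma A.3(a) and the Borel–Cantelli lemma, it suffices to show that the supremum of $\overline\Delta$ over the block tends to zero almost surely.

Fix $\lambda>0$. By dominated convergence, there is $t_0$ such that $g=\sup_{t\ge t_0}\exp\{\lambda\Delta(\mathcal A(D_t))\}$ has $\mathbb Eg<2$. Reverse martingale convergence and the Hewitt–Savage law give $\mathbb E[g\mid\mathcal E_n]\to\mathbb Eg$ almost surely. By (A.1), for $G=\lambda\Delta$, the conditional exponential moments in (A.2) are eventually below $2$ at all looks. Applying (A.2) with $x_T$ and the Borel–Cantelli lemma gives, almost surely for large $T$,
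$$\lambda\overline\Delta\le\log2+\frac{\log\Lambda_T+x_T}{M_T}\le C\quad\text{throughout the block}.$$
Letting $\lambda\to\infty$ proves (iii).

Finally, if $K\ge2$, then $|(K|s|)^{-1}-n_a^{-1}|\le CT^{-2}$. Throughout the block,
$$\sqrt{n_a}\,\Big|\frac1{MK}\sum_s\mathbb P_s\varphi-\frac1{n_a}\sum_{i\le n_a}\varphi(W_i)\Big|\le CT^{-3/2}\sum_{i<2T}|\varphi(W_i)|.\tag{A.7}$$
The right side has mean $O(T^{-1/2})$, which is summable over blocks. The replacement therefore affects none of the conclusions. The claim about a common envelope follows from the definition of $\tilde\rho_T$. ∎

### A.3 Proofs for Section 3.2

Let $S$ be a weighted sum of at least $m$ independent fair signs, with all weights at least $c_*$ in absolute value. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) states that shrinking the weights increases a tail probability of $|S|$ by at most a factor of two. The standard binomial tail estimate then gives $P(|S|\ge cc_*\sqrt{mu})\ge ce^{-u}$ for $1\le u\le m$.

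For $J$ independent sums of this kind with $\log(eJ)\le m$, taking $u=1+\frac12\log J$ yields
$$P\Big(\max_{l\le J}|S_l|\ge cc_*\sqrt{m\log(eJ)}\Big)\ge1-e^{-c\sqrt J}.\tag{A.8}$$

In all constructions, $W=(X,Y)$ with $X$ uniform on $[0,1]$ and $Y$ an independent fair sign. Set $f_\eta=y(1+\eta(x))$ and $\eta^*=0$, so that $Pf_\eta=0$. Write $M=M_T$.

**Proof of Proposition 3.1.** For the upper bound, take $G=\lambda\sqrt{2T}\,|(Q-P)(f_\eta-f_{\eta^*})|/\epsilon$. Hoeffding's lemma gives $\mathsf m(e^G)\le2e^{C\lambda^2}$. With $\lambda=\sqrt{\Gamma_T+x}$, Lemma A.1(b) gives $\max_a|R_a|\le C\epsilon\sqrt{\Gamma_T+x}$ with probability at least $1-2e^{-x}$. Integrating over $x$ proves the bound. The lower bound uses two learners.

*Construction 1: dependence on the training size.* The possible training sizes at look $a$ form an interval $I_a$ of at most $2w_T$ integers. The union of these intervals has $w_TL_T$ elements. A maximal disjoint subfamily $I_{a_1},\dots,I_{a_J}$ meets every $I_a$, so $J\ge\max(1,L_T/6)$.

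Let $r_l(x)\in\{-1,1\}$ encode the $l$th binary digit of $x$. The learner returns $\epsilon r_l$ if its training size lies in $I_{a_l}$, and zero otherwise. Given the splits and the outcomes, $R_{a_1},\dots,R_{a_J}$ are independent. Each is a sum of at least $T$ fair signs with weights at least $c\epsilon/\sqrt T$. By (A.8),
$$P\Big(\max_a|R_a|\ge c\epsilon\sqrt{1+\log L_T}\Big)\ge1-e^{-c\sqrt{L_T}}.\tag{A.9}$$

*Construction 2: dependence on the training set.* Divide $[0,1]$ into $2^T$ equal cells. Form a table with one row for each multiset of at most $2T$ cells, and one column for each cell. The learner selects the row determined by its training covariates. It returns the step function whose values are that row's entries. Fill the table with independent entries $\pm\epsilon$, each sign being equally likely.

With probability $1-o(1)$, the covariates $X_1,\dots,X_{2T}$ lie in distinct cells. Two training sets from different repetitions coincide with probability at most $e^{-cT}$, and only polynomially many are used. Holdouts within a repetition are disjoint. Hence, with probability $1-o(1)$, no table entry is used twice in (3.1) over the whole block.

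Condition on data and splits with this property. The variables $R_a$ are then independent. Each is a sum of at least $TM$ distinct entries, with coefficients at least $(2M\sqrt{2T})^{-1}$ in absolute value. By (A.8),
$$P\Big(\max_a|R_a|\ge c\epsilon\sqrt{\log(e\Lambda_T)/M}\Big)\ge1-e^{-c\sqrt{\Lambda_T}}-o(1).\tag{A.10}$$
By averaging, some fixed table satisfies (A.10). It defines a deterministic, symmetric learner. The larger of the bounds in (A.9) and (A.10) proves the proposition. ∎

**Proof of Theorem 3.2.** Sufficiency is Theorem 3.1(i). For necessity, take a subsequence of blocks along which either $\Gamma_T\to\infty$ or $\rho_T\ge c$. Thin it so that the ranges $[c_0T,2T]$ of training sizes are disjoint. Define the learner separately on each range, and let it return zero at all other sizes.

If $\Gamma_T\to\infty$, set $\epsilon=\Gamma_T^{-1/4}$ and use the construction with the larger bound. The corresponding $L_T$ or $\Lambda_T$ diverges. By (A.9) or (A.10), $\max_a|R_a|\to\infty$ in probability, while the models converge uniformly to zero.

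If $\rho_T\ge c$, use Construction 2 with different entries. Put $A=2M\sqrt{2T}$. Let each entry equal $A$ or $-A$ with probability $A^{-p}/2$ each, and zero otherwise.

With probability $1-o(1)$, the block uses at least $\Lambda_TTM$ entries, each once. Since $\Lambda_TTMA^{-p}\ge c\rho_T$, one of them is nonzero with probability bounded away from zero. That entry contributes at least $1$ in absolute value to some $R_a$. Its sign is independent of everything else, so $|R_a|\ge1$ with conditional probability at least $1/2$.

The table has at most $e^{CT^2}$ rows, and $A$ is bounded by a power of $T$. By Chernoff's bound, a given row has more than $2A^{-p}2^T$ nonzero entries with probability at most $\exp(-A^{-p}2^T/3)$. Thus no row does, with probability $1-o(1)$. Some fixed table therefore has $P(\max_a|R_a|\ge1)\ge c$, with all its models satisfying
$$P|\eta|^p\le2,\qquad P\eta^2\le2A^{2-p}\to0.$$

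In either case, let $H$ consist of zero and the models that the learner can return. Take $\psi_{\theta,\eta}=f_\eta-\theta$ and $\Theta=[-1,1]$. Assumptions 3.1, 3.3 and A.1 hold, with $F_\eta=2+|\eta|$ and $\varphi=y$. All estimands are zero.

Let $O_a=\sqrt{n_a}(MK)^{-1}\sum_s\mathbb P_sy$. By (A.7) and Kolmogorov's inequality, $\max_a|O_a|=O_P(1)$. For the exact minimizer, $\sqrt{n_a}\,\hat\theta^{(2)}_{a,M}$ is the projection of $O_a+R_a$ onto $[-\sqrt{n_a},\sqrt{n_a}]$. Hence
$$|R_{a,M}|\ge\min\big(|R_a|,\ \sqrt{n_a}-|O_a|\big),$$
and both claims follow. ∎

### A.4 Proofs for Section 4

Write $S_n=\sum_{i\le n}\varphi(W_i)$. The $p$th moments of $\varphi$ are uniformly bounded. Donsker's theorem for triangular arrays thus gives $N^{-1/2}S_{\lfloor Nu\rfloor}\rightsquigarrow V^{1/2}\mathbb B(u)$ on compact intervals.

**Proof of Theorem 4.1.** For fixed $0<u_0<u_1$, the range $[u_0N,u_1N]$ meets a bounded number of blocks. By Theorem 3.1(i),
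$$n_a(\hat\theta_{a,M}-\theta_{a,M})=S_{n_a}+o_P(\sqrt N),\tag{A.11}$$
uniformly over the looks in this range and all admissible $M$. This proves (ii). If $n_{\hat a}/N\to1$ in probability, asymptotic equicontinuity of the partial sums gives $S_{n_{\hat a}}-S_N=o_P(\sqrt N)$. This proves (i). ∎

**Proof of Theorem 4.2.** Simultaneous coverage is the event $Q_N\le q_\alpha$, where
$$Q_N=\sup_{a:\,n_a\ge N}\ \sup_{M\text{ admissible}}\bigg[\frac{n_a\{v^\top(\hat\theta_{a,M}-\theta_{a,M})\}^2}{\hat\sigma_N^2}-\log\frac{n_a}N\bigg]_+ .$$
Let $T$ be the largest power of two not exceeding $N$. In the block $2^kT$, $\log(n_a/N)\ge(k-1)\log2$. For any $\varepsilon>0$ and $k\ge1$, the inequalities of Doob and Marcinkiewicz–Zygmund give
$$P_N\Big(\max_{n<2^{k+1}T}|S_n|>\varepsilon\sqrt{k2^kT}\Big)\le C\varepsilon^{-p}k^{-p/2}.$$
This is summable in $k$ because $p>2$.

Combine this bound with Theorem 3.1(ii) for $\omega_k=(k+1)^{1/4}$. It follows that, as $N\to\infty$ and then $u_1\to\infty$, the probability that any look with $n_a>u_1N$ contributes a positive value to $Q_N$ tends to zero.

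On $[N,u_1N]$, apply (A.11) and Donsker's theorem. If there is a look at every $n$, letting $u_1\to\infty$ gives
$$Q_N\rightsquigarrow Q=\sup_{u\ge1}\big\{\mathbb B_1(u)^2/u-\log u\big\},$$
where $\mathbb B_1$ is a scalar Brownian motion. With fewer looks, the supremum of the partial-sum term can only decrease, so $Q$ is an asymptotic upper bound in distribution.

Robbins and Siegmund (1970) show that, for $z>0$,
$$P(Q\ge z^2)=2\{1-\Phi(z)+z\phi(z)\},$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. This is the tail of $\chi_3^2$ at $z^2$. The law of $Q$ is therefore continuous with $P(Q\le q_\alpha)=1-\alpha$, which proves both claims. ∎
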